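# Products of Resolvents of Unbounded Length in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabach proved the strong convergence of a hybrid and a shrinking projection algorithm in which each step applies the Bregman resolvents of $N$ maximal monotone mappings with a common zero, once each and in a fixed order. Keeping his assumptions on the Bregman function, the parameters and the errors, we let the product change from step to step, in any order and with repetitions. The shrinking algorithm converges for all lengths if each mapping is used infinitely often. The hybrid algorithm converges under a divergent series condition on the products that contain every mapping.

In infinite-dimensional Hilbert spaces we find the exact condition. Suppose that each product contains every mapping, and that for large $n$ its length is at most $L_n$ and the norm of the error is at most $\varepsilon_n\to0$. Then the hybrid algorithm converges for all such data if and only if $N\le2$ or $\sum_{n:\,L_n\varepsilon_n\le M}L_n^{-2}=\infty$ for some $M$.

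*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C25.

*Key words and phrases.* Bregman projection, Haugazeau's method, monotone mapping, resolvent, shrinking projection method, unrestricted product.

## 1. Introduction

Let $X$ be a real reflexive Banach space and let $A_1,\dots,A_N:X\to2^{X^*}$ be maximal monotone. We study the problem of finding a point of
$$Z:=\bigcap_{i=1}^N Z_i,\qquad Z_i:=A_i^{-1}(0^*),$$
which is assumed to be nonempty. Convex feasibility problems and systems of equilibrium problems have this form.

Even for one mapping in a Hilbert space, the proximal point algorithm [16] may converge only weakly. Strong convergence can be forced by projecting the starting point onto outer approximations of $Z$. The *hybrid* method uses two half-spaces [12, 5, 18], and the *shrinking* method keeps all the half-spaces found so far [9, 19]. Banach space versions based on Bregman distances appear in [6, 15].

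Sabach [17, Theorem 3.1] showed that one new half-space per step suffices for $N$ mappings. It is computed from the product
$$\operatorname{Res}^f_{\lambda_n^NA_N}\cdots\operatorname{Res}^f_{\lambda_n^1A_1}(x_n+e_n).$$
Both methods then converge strongly if $f$ satisfies condition (F) below, the parameters are bounded away from zero, and $e_n\to0$.

Each projection is an optimization problem of its own, so it is natural to evaluate more and more resolvents between two projections. The proof in [17] does not allow this, because it combines a fixed number of small displacements. A long product can travel far and still end near its starting point.

The closest results known to us also bound the number of factors. This is so for dynamic string averaging [8] and for the preservation of weak regularity under products [7]. The shrinking method is known to accept arbitrary recurrent orders; see [9] and, for countable families in the Bregman setting, the recent paper [21], which applies a fixed number of operators in each step. It is also known to work without demiclosedness [4]. Unrestricted products without projection steps are studied in [1, 2, 10].

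Under the assumptions of [17], Theorem 3.1 gives three extensions. Call a product *complete* if it contains every mapping.

- The shrinking algorithm needs no bound on the lengths, provided each mapping is used infinitely often.
- The hybrid algorithm converges under a series condition on the lengths and errors of the complete products. This condition admits lengths tending to infinity.
- If the half-space is built from the farthest intermediate point, the hybrid algorithm needs only infinitely many complete products.

Sabach's theorem is a special case of the first two statements. Theorem 3.2 determines exactly which eventual bounds on the lengths and errors of complete products guarantee convergence of the hybrid algorithm in an infinite-dimensional Hilbert space. There is no restriction for two mappings. For three or more, with eventually exact computations, the condition on the length bounds is $\sum L_n^{-2}=\infty$. Thus the two algorithms of [17] behave differently on long products.

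Section 2 collects the tools. Section 3 states both theorems and proves the first, and Section 4 proves the second. Sections 5 and 6 contain applications and particular cases.

## 2. Preliminaries

We write $B_R$ for the closed ball of radius $R$ about the origin and $\rightharpoonup$ for weak convergence.

### 2.1. Functions

We use the hypothesis of [17, Theorem 3.1]; its terms are defined in [17, Section 2.1].

**(F)** $f:X\to\mathbb R$ is a Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets, and $\nabla f^*$ is bounded on bounded subsets of $\operatorname{int}\operatorname{dom}f^*$.

The Bregman distance $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ satisfies
$$D_f(z,x)-D_f(z,y)=\langle\nabla f(y)-\nabla f(x),z-x\rangle-D_f(x,y).\tag{2.1}$$

**Proposition 2.1** (see [17, Propositions 2.1–2.5]). *Assume* (F).

(i) *$\nabla f$ is bounded and uniformly continuous on bounded sets.*

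(ii) *For bounded sequences, $D_f(y_n,x_n)\to0$ if and only if $y_n-x_n\to0$.*

(iii) *The functions $D_f(\cdot,x)$ and $D_f(x,\cdot)$ have bounded sublevel sets.*

(iv) *On a nonempty closed convex set $K$, the function $D_f(\cdot,x)$ has a unique minimizer $p=\operatorname{proj}^f_K(x)$. It is characterized by $p\in K$ and $\langle\nabla f(x)-\nabla f(p),z-p\rangle\le0$ for all $z\in K$.*

For $R,t>0$, let $\varphi_R(t)$ and $\psi_R(t)$ be the largest numbers in $[0,1]$ such that, for all $x,y\in B_R$,
$$\begin{aligned}
D_f(y,x)&\ge\varphi_R(t)\,\|y-x\|&&\text{if }\|y-x\|\ge t,\\
D_f(y,x)&\ge\psi_R(t)\,\|\nabla f(y)-\nabla f(x)\|&&\text{if }\|\nabla f(y)-\nabla f(x)\|\ge t.
\end{aligned}\tag{2.2}$$
Both are positive by (i) and (ii). They are nondecreasing in $t$ and nonincreasing in $R$.

### 2.2. Mappings

The resolvent of $A$ is $\operatorname{Res}^f_A=(\nabla f+A)^{-1}\circ\nabla f$.

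**Proposition 2.2** (see [3] and [17, Section 2.3]). *Assume* (F) *and let $A$ be maximal monotone. Then $T=\operatorname{Res}^f_A$ is single-valued and defined on all of $X$, and*
$$D_f(u,Tx)+D_f(Tx,x)\le D_f(u,x)\qquad(u\in A^{-1}(0^*),\ x\in X).\tag{2.3}$$

We also use two standard facts. Every monotone mapping has a maximal monotone extension. If $A$ is maximal monotone, $\xi_n\in Az_n$, $z_n\rightharpoonup z$ and $\|\xi_n\|\to0$, then $0^*\in Az$.

## 3. Products of Resolvents of Variable Length

### 3.1. The Algorithms and the Main Results

For each $n\ge0$ choose a *length* $\ell_n\ge1$, an error $e_n\in X$, and indices $i(n,k)\in\{1,\dots,N\}$ and parameters $\lambda_{n,k}>0$ for $1\le k\le\ell_n$. Given $x_n$, put
$$y_n^0=x_n+e_n,\qquad y_n^k=\operatorname{Res}^f_{\lambda_{n,k}A_{i(n,k)}}(y_n^{k-1}),\qquad y_n=y_n^{\ell_n},$$
and
$$\begin{aligned}
C_n&=\{z\in X:D_f(z,y_n)\le D_f(z,y_n^0)\},\\
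Q_n&=\{z\in X:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\}.
\end{aligned}$$
The hybrid and the shrinking algorithm are, respectively,
$$x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0),\tag{3.1}$$
$$x_{n+1}=\operatorname{proj}^f_{C_0\cap\dots\cap C_n}(x_0).\tag{3.2}$$
For $\ell_n=N$ and $i(n,k)=k$ these are Algorithms (3.5) and (3.6) of [17].

We also consider a variant of (3.1). Let $y_n'$ be one of the points $y_n^k$ at the greatest norm distance from $y_n^0$. Define $C_n'$ like $C_n$, with $y_n'$ in place of $y_n$, and set
$$x_{n+1}=\operatorname{proj}^f_{C_n'\cap Q_n}(x_0).\tag{3.3}$$

**Theorem 3.1.** *Let $A_1,\dots,A_N$ be maximal monotone with $Z\ne\emptyset$. Assume* (F), *$\inf_{n,k}\lambda_{n,k}>0$ and $e_n\to0$. For every $x_0\in X$ the three algorithms are well defined, and $x_n\to\operatorname{proj}^f_Z(x_0)$ strongly in each of the following cases.*

(a) *The algorithm is* (3.2), *and each index occurs in infinitely many products.*

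(b) *The algorithm is* (3.1), *and for all $R,\eta>0$ the numbers $a_n=\frac12\psi_R\big(\eta\,\varphi_R(\eta/\ell_n)\big)$ satisfy*
$$\sum\big\{a_n\varphi_R(a_n):\ \text{the $n$th product is complete and }\|e_n\|\le a_n\big\}=\infty.\tag{3.4}$$

(c) *The algorithm is* (3.3), *and infinitely many products are complete.*

For the products of [17], $a_n$ is a positive constant, so (3.4) holds. Hence Theorem 3.1 contains [17, Theorem 3.1].

For every $f$ satisfying (F) and every null sequence of errors, (3.4) also admits complete products with $\ell_n\to\infty$. Indeed, for $m=N,N+1,\dots$, keep $\ell_n=m$ until these steps contribute at least $1$ to the series with $R=m$ and $\eta=1/m$. The monotonicity of the moduli then gives (3.4) for all $R$ and $\eta$.

**Theorem 3.2.** *Let $X$ be an infinite-dimensional Hilbert space and $f=\frac12\|\cdot\|^2$. Fix $N$, integers $L_n\ge N$, and numbers $\varepsilon_n\ge0$ with $\varepsilon_n\to0$. The following are equivalent.*

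(i) *Algorithm* (3.1) *converges strongly to the metric projection $P_Zx_0$ for all maximal monotone $A_1,\dots,A_N$ with $Z\ne\emptyset$, all $x_0$, and all choices of complete products and errors such that $\inf_{n,k}\lambda_{n,k}>0$ and*
$$\ell_n\le L_n,\qquad\|e_n\|\le\varepsilon_n\qquad\text{for all large }n.$$

(ii) *Either $N\le2$, or there is $M>0$ such that*
$$\sum_{n:\ L_n\varepsilon_n\le M}\frac1{L_n^2}=\infty.\tag{3.5}$$

*If* (ii) *fails, there are data as in* (i) *for which $\{x_n\}$ converges weakly to a point outside $Z$.*

### 3.2. Proof of Theorem 3.1

Put $\tilde u=\operatorname{proj}^f_Z(x_0)$. The next two lemmata apply to all three algorithms and use none of the conditions (a)–(c).

**Lemma 3.1.** *The algorithms are well defined. Some ball $B_R$ contains $\tilde u$ and all $x_n$ and $y_n^k$, and $\sum_nD_f(x_{n+1},x_n)<\infty$. If one weak subsequential limit of $\{x_n\}$ lies in $Z$, then $x_n\to\tilde u$. The sequence generated by* (3.2) *converges strongly.*

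*Proof.* By (2.1) and (2.3), the sets $C_n$ and $C_n'$ are closed and convex and contain $Z$. We have $Q_0=X$. If $x_n$ is the projection of $x_0$ onto a closed convex set, that set lies in $Q_n$. By induction the algorithms are well defined, $Z\subset Q_n$ and $x_{n+1}\in Q_n$. By (2.1),
$$D_f(z,x_n)\le D_f(z,x_0)-D_f(x_n,x_0)\qquad(z\in Q_n).\tag{3.6}$$
Taking $z=x_{n+1}$ and $z=\tilde u$, we see that $D_f(x_n,x_0)$ increases to some $c\le D_f(\tilde u,x_0)$ and that the series converges. Thus $\{x_n\}$ is bounded. So are the $y_n^k$, because $D_f(\tilde u,y_n^k)\le D_f(\tilde u,y_n^0)$.

If a weak subsequential limit $v$ lies in $Z$, then $D_f(\tilde u,x_0)\le D_f(v,x_0)\le c$ by weak lower semicontinuity. Now (3.6) gives $D_f(\tilde u,x_n)\to0$.

For (3.2) we have $x_m\in Q_n$ whenever $m\ge n$. So (3.6) and Proposition 2.1(ii) show that $\{x_n\}$ is a Cauchy sequence. $\square$

**Lemma 3.2.** *We have $y_n-y_n^0\to0$ and $\max_k\|y_n^k-y_n^{k-1}\|\to0$. For* (3.3), *also $\max_k\|y_n^k-y_n^0\|\to0$. If $i(n,k_n)=i$ and $y_n^{k_n}\rightharpoonup v$ along a subsequence, then $v\in Z_i$.*

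*Proof.* By Lemma 3.1, $x_{n+1}-y_n^0\to0$. For (3.1) and (3.2), the inclusion $x_{n+1}\in C_n$ gives $D_f(x_{n+1},y_n)\to0$, so $y_n-y_n^0\to0$. For (3.3) the same argument gives $y_n'-y_n^0\to0$, which controls all the $y_n^k$.

Let $\zeta_n=\nabla f(y_n)-\nabla f(y_n^0)$. Then $\zeta_n\to0$, and (2.3) and (2.1) yield
$$\sum_{k=1}^{\ell_n}D_f(y_n^k,y_n^{k-1})\le D_f(\tilde u,y_n^0)-D_f(\tilde u,y_n)\le2R\|\zeta_n\|.\tag{3.7}$$
(For the Hilbert space form of this estimate see [7, Fact 2.8].) Hence $y_n^k-y_n^{k-1}\to0$ uniformly in $k$. The vectors
$$\lambda_{n,k}^{-1}\big(\nabla f(y_n^{k-1})-\nabla f(y_n^k)\big)\in A_{i(n,k)}y_n^k$$
therefore tend to zero uniformly in $k$, and the last assertion follows. $\square$

*Proof of Theorem 3.1.* (a) We use the "first bad index" device from the theory of random products (cf. [2]). Let $v=\lim x_n$ and suppose that $v\notin Z$. Infinitely many products have a position $k$ with $v\notin Z_{i(n,k)}$. Let $k_n$ be the first such position, and pass to a subsequence on which $i(n,k_n)=i$ is constant. By (2.3),
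$$D_f(v,y_n^{k_n-1})\le D_f(v,y_n^0)\to0.$$
Lemma 3.2 gives $y_n^{k_n}\to v$ and $v\in Z_i$, a contradiction. So $v\in Z$, and Lemma 3.1 applies.

(c) Take a subsequence of complete products along which $x_n\rightharpoonup v$. Since $\max_k\|y_n^k-y_n^0\|\to0$, Lemma 3.2 gives $v\in Z_i$ for every $i$. Again Lemma 3.1 applies.

(b) The summation argument is akin to the one used for quasi-cyclic orders [20]. Take $R$ from Lemma 3.1, fix $\eta>0$, and put $t_n=\eta\varphi_R(\eta/\ell_n)$. Suppose that $n$ occurs in (3.4) and $\|\zeta_n\|\ge t_n$. By (2.2), (2.1) and $x_{n+1}\in C_n$,
$$2a_n\|\zeta_n\|\le D_f(y_n^0,y_n)\le\langle\zeta_n,x_{n+1}-y_n^0\rangle\le\|\zeta_n\|\big(\|x_{n+1}-x_n\|+a_n\big).$$
Thus $\|x_{n+1}-x_n\|\ge a_n$, and so $D_f(x_{n+1},x_n)\ge a_n\varphi_R(a_n)$.

By (3.4) and Lemma 3.1, infinitely many complete products must therefore have $\|\zeta_n\|<t_n$. For these, separate the displacements shorter than $\eta/\ell_n$ from the others and use (3.7):
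$$\sum_k\|y_n^k-y_n^{k-1}\|\le\eta+\frac{2R\|\zeta_n\|}{\varphi_R(\eta/\ell_n)}\le(1+2R)\eta.$$
Since $\eta$ is arbitrary, $\max_k\|y_n^k-y_n^0\|\to0$ along a subsequence of complete products. We conclude as in (c). $\square$

## 4. The Exact Condition in Hilbert Spaces

This section proves Theorem 3.2. Sufficiency rests on the fact that a closed rectifiable curve of weak limits of the intermediate points must be constant. For necessity we construct long closed polygons and make the products follow them.

### 4.1. Sufficiency

Arguments like the next one are familiar from the study of unrestricted products (cf. [10]).

**Lemma 4.1.** *Suppose that, along a subsequence, $k_n\le k_n'$, $y_n^{k_n}\rightharpoonup v$, $y_n^{k_n'}\rightharpoonup v'$, and $v\in Z_{i(n,k)}$ for $k_n<k\le k_n'$. Then*
$$\|v'-u\|^2\ge\|v-u\|^2+\|v'-v\|^2\qquad(u\in Z).$$

*Proof.* By (2.3), $\|y_n^{k_n'}-v\|^2\le\|y_n^{k_n}-v\|^2$. Since $\|y_n^k-u\|$ is nonincreasing in $k$ and $y_n-y_n^0\to0$, we also have $\|y_n^{k_n'}-u\|^2-\|y_n^{k_n}-u\|^2\to0$. Subtracting and passing to the limit gives $\langle v'-v,v-u\rangle\ge0$, which is the assertion. $\square$

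*Proof of* (ii)$\Rightarrow$(i). By Lemma 3.1 it suffices to find a weak subsequential limit of $\{x_n\}$ in $Z$. For $N=1$, apply Lemma 3.2 with $k_n=1$.

Let $N=2$. Along a subsequence, all products begin with the same index, say $1$. Let $k_n'$ be the length of the initial run of this index. We may assume that $x_n\rightharpoonup v$ and $y_n^{k_n'}\rightharpoonup v'$. Lemma 3.2, applied at the positions $1$, $k_n'$ and $k_n'+1$, gives $v\in Z_1$ and $v'\in Z$. Lemma 4.1 with $k_n=0$ and $u=v'$ gives $v=v'$.

Now assume (3.5). Since $\sum\|x_{n+1}-x_n\|^2<\infty$, infinitely many $n$ satisfy $\ell_n\le L_n$, $\|e_n\|\le M/L_n$ and $\|x_{n+1}-x_n\|\le1/L_n$. We consider only these $n$. For them,
$$\|y_n-y_n^0\|\le2\|x_{n+1}-y_n^0\|\le2(M+1)/L_n,$$
so (3.7) and the Cauchy–Schwarz inequality give
$$\Big(\sum_k\|y_n^k-y_n^{k-1}\|\Big)^2\le8R(M+1).$$
Hence there are uniformly Lipschitz curves $\gamma_n:[0,1]\to B_R$ and partitions $0=t_{n,0}<\dots<t_{n,\ell_n}=1$ with $\gamma_n(t_{n,k})=y_n^k$. By a diagonal argument we may assume that $\gamma_n(t)\rightharpoonup\gamma(t)$ for all $t$. The curve $\gamma$ is Lipschitz, and $x_n\rightharpoonup\gamma(0)=\gamma(1)$.

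Let $F_i$ be the set of subsequential limits, as $n\to\infty$, of points $t_{n,k}$ with $i(n,k)=i$. It is closed, and it is nonempty because the products are complete. By Lemma 3.2, $\gamma(F_i)\subset Z_i$.

Fix $t<1$. For $t'>t$ close to $t$, the interval $[t,t']$ meets only those $F_i$ that contain $t$. So for large $n$ we have $\gamma(t)\in Z_{i(n,k)}$ whenever $t_{n,k}\in(t,t']$. Apply Lemma 4.1 to the last partition points not exceeding $t$ and $t'$. Since the individual displacements tend to zero, we obtain
$$\|\gamma(t')-\tilde u\|^2\ge\|\gamma(t)-\tilde u\|^2+\|\gamma(t')-\gamma(t)\|^2.$$
The continuous function $\|\gamma-\tilde u\|$ is therefore nondecreasing, and it is constant because $\gamma(0)=\gamma(1)$. The inequality now shows that $\gamma$ is locally constant to the right of each point. Being continuous, it is constant. Thus $\gamma(0)\in Z$. $\square$

### 4.2. Closed Polygons with Three Colors

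In this subsection congruences are modulo $3$. A *new* vector is a nonzero vector orthogonal to all those introduced before.

We need a staircase approximation of a linear function. Fix integers $K,B\ge0$ and let $q$ be a large integer. For $K\le l\le K+q$ and $0\le k\le B$, put $t_l=(l-K)/q$, and let $\theta_{k,l}$ be the point of $[0,1]$ nearest to
$$\frac{3\lfloor(l-k+1)/3\rfloor-K-1}{q-B-2}.$$
Directly from the definition,
$$\begin{gathered}
\theta_{k,K}=0,\qquad\theta_{k,K+q}=1,\qquad\theta_{k+1,l}\le\theta_{k,l},\qquad\theta_{k,l}=t_l+O(1/q),\\
0\le\theta_{k,l+1}-\theta_{k,l}\le\frac3{q-B-2},\qquad\theta_{k,l+1}=\theta_{k,l}\ \text{ unless }k\equiv l+2.
\end{gathered}\tag{4.1}$$
Here and below, $O$-terms refer to $q\to\infty$ and are uniform in $k$ and $l$.

**Lemma 4.2.** *A separable Hilbert space contains a bounded sequence $v_0=0,v_1,v_2,\dots$ whose increments $d_k=v_{k+1}-v_k$ satisfy:*

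(T1) *$\langle d_k,v_l\rangle\ge0$ for $l\ge k$, with strict inequality for $l=k\ge1$;*

(T2) *$\langle d_l,v_k\rangle\ge0$ whenever $k\not\equiv l+2$;*

(T3) *each $v_k$ is orthogonal to all but finitely many $v_l$.*

*Proof. Step 1: a coarse path.* We start with a spiral through consecutive coordinate planes, as in Hundal's example [13]. Let $b_1,b_2,\dots$ be orthonormal, $p_0=0$ and $p_1=b_1$. For $m=1,2,\dots$, let the points $p_j$ cross the quadrant from the ray of $b_m$ to the ray of $b_{m+1}$ in $2^m$ steps. Each step turns through $\alpha_m=2^{-m-1}\pi$ and multiplies the norm by $\cos^{-2}\alpha_m$. The sequence is bounded because $\sum2^m\alpha_m^2<\infty$.

Put $\Delta_i=p_{i+1}-p_i$. We claim the following.

(P1) $\langle\Delta_i,p_j\rangle\ge0$ for $j\ge i$, strictly for $j=i\ge1$ and for $j=i+1$.

(P2) If $i<j$, then either $\langle\Delta_i,p_j\rangle$ and $\langle\Delta_i,p_{j+1}\rangle$ are both positive, or $\langle\Delta_j,p_i\rangle$ and $\langle\Delta_j,p_{i+1}\rangle$ are both nonpositive. The first alternative holds if $i=j-1$.

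Let step $i$ lie in the $m$th quadrant. If $j\ge i$ and $p_j$ lies in the same closed quadrant, then
$$\langle\Delta_i,p_j\rangle=\|p_i\|\|p_j\|\Big(\frac{\cos((j-i-1)\alpha_m)}{\cos^2\alpha_m}-\cos((j-i)\alpha_m)\Big)>0.$$
In particular $\langle\Delta_i,b_{m+1}\rangle>0$. For later $j$ we have $\langle\Delta_i,p_j\rangle=\langle\Delta_i,b_{m+1}\rangle\langle p_j,b_{m+1}\rangle$. This is positive until the path reaches the ray of $b_{m+2}$, and zero from then on. If $p_{j+1}$ is on or beyond that ray, then $\Delta_j$ has zero $b_m$-coordinate and nonpositive $b_{m+1}$-coordinate, which gives the second alternative. The case $i=0$, where $\Delta_0=b_1$, is the same with $m=0$. Since every quadrant takes at least two steps, the claim follows.

Now add to each $p_j$, $j\ge1$, a small new vector, called its *tag*. Among the inner products $\langle p_i,p_j\rangle$ only those with $i=j$ change. So (P1) and (P2) persist if the tags are small enough.

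*Step 2: refinement.* Put $v_0=p_0$ and $v_1=p_1$. Suppose that $v_0,\dots,v_K=p_j$ have been constructed, and denote the tag of $v_k$ by $\xi_k$. For a large $q$, set $v_{K+q}=p_{j+1}$ and
$$v_l=(1-t_l)p_j+t_lp_{j+1}+u_l+\xi_l\qquad(K<l<K+q).\tag{4.2}$$
Here the tag $\xi_l$ is a new vector of norm $1/q$, and $u_l\in\operatorname{span}\{\xi_1,\dots,\xi_{K-1}\}$ is chosen below. Note that $u_l+\xi_l$ is orthogonal to $p_j,p_{j+1},\dots$. The earlier inserted vertices have the same form.

For $0\le k\le K$ and $t\in[0,1]$, let $g_k(t)=\langle v_k,(1-t)p_j+tp_{j+1}\rangle$. By (4.2) at the earlier stages and (P1), we have $g_k\le g_{k+1}$ for $k<K$. By (P2), either $g_k<g_{k+1}$ on all of $[0,1]$, or $g_k$ is nonincreasing. The former holds for $k=K-1$.

The matrix $(\langle v_k,\xi_{k'}\rangle)_{1\le k,k'<K}$ is triangular with nonzero diagonal if we list the coarse vertices first and then the inserted ones in order. Using (4.1) with $B=K$, we can therefore choose $u_l$ so that
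$$\langle v_k,v_l\rangle=g_k(\theta_{k,l})\qquad(0\le k<K),\tag{4.3}$$
and then $\|u_l\|=O(1/q)$. Equation (4.3) also holds for $l=K$ and $l=K+q$. Moreover, $\langle v_K,v_l\rangle=g_K(t_l)$.

Let $k<K\le l\le K+q$. If $g_k<g_{k+1}$ on $[0,1]$, then $\langle d_k,v_l\rangle>0$ for large $q$. Otherwise $k<K-1$ and
$$g_k(\theta_{k,l})\le g_k(\theta_{k+1,l})\le g_{k+1}(\theta_{k+1,l}),$$
so again $\langle d_k,v_l\rangle\ge0$. If $l<K+q$ and $k\not\equiv l+2$, then $\langle d_l,v_k\rangle=0$ by (4.1) and (4.3).

For $K\le l<K+q$ and $K\le k\le K+q$, we have
$$\langle d_l,v_k\rangle=\frac1q\big\langle\Delta_j,(1-t_k)p_j+t_kp_{j+1}\big\rangle+O(q^{-2}),$$
which is positive for large $q$ by (P1).

Choose $q$ so large that all these inequalities hold and $\|u_l+\xi_l\|\le1$. Induction gives a bounded sequence with (T1) and (T2). For fixed $k$, the function $g_k$ vanishes identically once $j$ is large, so (4.3) gives (T3). $\square$

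For a polygon with vertices $z_0,z_1,\dots$, give the edge $[z_k,z_{k+1}]$ the *color* $k\bmod3$. The edges of a sequence of polygons are ordered first by polygon and then by $k$.

**Lemma 4.3.** *There are a separable Hilbert space $V$, a unit vector $\hat v\in V$, a number $\rho\ge1$, and closed polygons $\Pi_1,\Pi_2,\dots$ in the ball of radius $\rho$ with the following properties.*

(i) *Each $\Pi_j$ starts and ends at $0$. Its edges are nondegenerate, and their number is a multiple of $3$.*

(ii) *All the polygons have the same first two edges, the first being $[0,\hat v]$.*

(iii) *If $d$ is the increment of an edge, then $\langle d,z\rangle\ge0$ whenever $z$ is the terminal vertex of that edge or an endpoint of a later edge of the same color.*

*Proof.* Add a further small new vector to each $v_k$, $k\ge1$, and from now on let $\xi_k$ denote this vector. Properties (T1)–(T3) persist, and now $\langle v_k,\xi_{k'}\rangle=0$ for $k\ne k'$. Rescale so that $\hat v:=v_1$ is a unit vector, and let $r=\sup_k\|v_k\|$.

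By (T3), each set $I_K=\{k:\langle v_k,v_K\rangle\ne0\}$ is finite, and each $k$ lies in finitely many of them. Choose $2\le K_1<K_2<\cdots$ so that the sets $I_{K_j}$ are pairwise disjoint.

Fix $j$, write $K=K_j$, and take a new unit vector $h_j$. Use (4.1) with starting index $K+1$, with $B=\max I_K$, and with a large $q$ such that $K+q+2\equiv0$. The vertices of $\Pi_j$ are $z_l=v_l$ for $l\le K$, then the *return vertices*
$$z_l=(1-t_l)v_K+2r(1+t_l)h_j+u_l\qquad(K+1\le l\le K+q+1),$$
and finally $z_{K+q+2}=0$. The vector $u_l\in\operatorname{span}\{\xi_k:k\in I_K\}$ is determined by
$$\langle z_l,v_k\rangle=(1-\theta_{k,l})\langle v_K,v_k\rangle\qquad(k\le B).\tag{4.4}$$
For $k>B$ we have $\langle z_l,v_k\rangle=0$. Since $\|u_l\|=O(1/q)$, properties (i) and (ii) hold with $\rho=6r$.

We check (iii) first for an edge $[v_k,v_{k+1}]$ of $\Pi_j$. Against the vertices $v_l$ it follows from (T2). By (T1), $\langle v_K,v_k\rangle$ is nonnegative and nondecreasing for $k\le K$, and so is $1-\theta_{k,l}$. Thus (4.4) gives (iii) against the return vertices of $\Pi_j$. The same argument applies to the return vertices of every later polygon.

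Next consider an edge $[z_l,z_{l+1}]$ with $l\ge K$. By (4.1) and (4.4), its increment is orthogonal to every $v_k$ with $k\not\equiv l+2$. It is also orthogonal to the return vertices of the other polygons, because the spaces $\operatorname{span}(\{v_{K_j},h_j\}\cup\{\xi_k:k\in I_{K_j}\})$ are mutually orthogonal.

It remains to test these edges against the return vertices $z_{l'}$ of $\Pi_j$ itself. The first of them has increment $2rh_j$, and the last is followed by no return vertex. For the others,
$$\langle z_{l+1}-z_l,z_{l'}\rangle\ge-\frac{3r^2}{q-B-2}+\frac{4r^2}q+O(q^{-2})>0$$
when $q$ is large. $\square$

### 4.3. Three Monotone Mappings

We now rotate slowly in planes, losing little norm (cf. [13, 14]). As in [11], the mappings are prescribed only where they are needed and are then extended.

Identify $V\oplus W$ with a closed subspace of $X$. Here $W$ has an orthonormal basis consisting of $w_1,w_2,\dots$ and countably many *auxiliary* vectors. Put $\Gamma_i=\mathbb R_+w_i+\mathbb R_+w_{i+1}$.

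A *cell* consists of a color, an orthonormal pair $(a,b)$ and a cone $G$. It carries the skew operator
$$Sx=\langle x,b\rangle a-\langle x,a\rangle b.$$
We use three kinds of cells.

* **Main cells $M_i$, $i\ge1$.** The color is $0$ for even $i$ and $1$ for odd $i$, and $(a,b)=(w_i,w_{i+1})$. The cone is $\mathbb R_+\hat v+\Gamma_i$ if $3$ divides $i$, and $\mathbb R_+\hat v+\operatorname{span}\Gamma_i$ otherwise.

* **Edge cells.** Each edge $[z,z']$ of $\Pi_j$ has a cell of its own color, with $b=(z'-z)/\|z'-z\|$ and $G=\mathbb R_+z+\mathbb R_+z'+\mathbb R_+a$. We take $a=-w_{6j}$ for the first edge, $a=-w_{6j+9}$ for the second, and an unused auxiliary vector for each other edge.

* **Vertex cells.** Regard $\Pi_j$ as a cycle, and consider any vertex $z$ except the one between the first two edges. Let the incoming edge have color $c$ and first vector $a'$, and let the outgoing edge have first vector $a''$. Take an unused auxiliary vector $w$. We introduce a cell of color $c+1\bmod3$ with pair $(a',w)$, followed by a cell of color $c$ with pair $(w,a'')$. For each of them, $G=\mathbb R_+z+\mathbb R_+a+\mathbb R_+b$.

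Order the edge and vertex cells as they are met along $\Pi_1,\Pi_2,\dots$, starting each polygon with its first edge. Insert $M_i$ after the cells of $\Pi_i$. Subscripts will indicate the cell.

Let
$$\Omega=\{x:\tfrac12\le\|x\|\le2,\ \|P_Vx\|\le\tfrac14\}.$$
Suppose that each cell $\sigma$ has been given a *damping* $\delta_\sigma\in(0,1]$. A *move* in $\sigma$ is a passage from a point $x$ to a point $x'\in G_\sigma\cap\Omega$ such that
$$x=x'+\mu(S_\sigma+\delta_\sigma I)x'\quad\text{for some }\mu>0.$$

**Lemma 4.4.** *Fix any dampings and any collection of moves with finitely many in each cell. There are maximal monotone $A_1,A_2,A_3$ with common zero $0$ such that each given move of color $c$ has the form $x'=(I+\lambda A_{c+1})^{-1}x$ with $\lambda\ge1$.*

*Proof.* Let $\sigma$ precede a cell $\sigma'$ of the same color, and let $x\in G_\sigma$ and $y\in G_{\sigma'}$. We first show that
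$$\langle P_Wx,P_Wy\rangle\le0,\qquad\langle S_\sigma x,y\rangle=\langle x,b\rangle\langle y,a\rangle-\langle x,a\rangle\langle y,b\rangle\le0,\tag{4.5}$$
where $(a,b)$ is the pair of $\sigma$.

The cells using a given auxiliary vector have distinct colors. So do consecutive main cells. The vertex cells using $w_{6j}$ or $w_{6j+9}$ have color $2$. Hence $\sigma$ and $\sigma'$ use disjoint sets of basis vectors of $W$, with one exception: they may be $M_i$ and the edge cell whose first vector is $-w_i$. In that case $3$ divides $i$, so the $w_i$-coordinates of $x$ and $y$ have opposite signs. This proves the first inequality.

Outside the exceptional case, $\langle y,a\rangle=0$. In the exceptional case, $\langle y,a\rangle\le0\le\langle x,b\rangle$; for an edge cell $\sigma$ this uses Lemma 4.3(iii) and the recurrence of the first two edges. So $\langle x,b\rangle\langle y,a\rangle\le0$.

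If $\sigma$ is not an edge cell, then $\langle y,b\rangle=0$. If it is an edge cell, then $\langle x,a\rangle\ge0$, and $P_Vy$ is a nonnegative combination of vertices covered by Lemma 4.3(iii). (When $\sigma'$ is a main cell, note that $\hat v$ is an endpoint of edges of colors $0$ and $1$ in every polygon.) Thus $\langle y,b\rangle\ge0$, and (4.5) follows.

If in addition $x,y\in\Omega$, then $\langle x,y\rangle\le1/16$ by (4.5), and so
$$\langle(S_\sigma+\delta_\sigma I)x,x-y\rangle\ge\delta_\sigma/8,\qquad|\langle(S_{\sigma'}+\delta_{\sigma'}I)y,x-y\rangle|\le16.$$
Choose numbers $\kappa_\sigma>0$ successively so that $\kappa_{\sigma'}\le\kappa_\sigma\delta_\sigma/128$ whenever $\sigma$ precedes $\sigma'$, and $\kappa_\sigma\le\mu$ for every given move in $\sigma$. For each color $c$, the set
$$\{(0,0)\}\cup\big\{\big(x,\kappa_\sigma(S_\sigma+\delta_\sigma I)x\big):\ \sigma\text{ has color }c,\ x\in G_\sigma\cap\Omega\big\}$$
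is then monotone. Let $A_{c+1}$ be a maximal monotone extension, and take $\lambda=\mu/\kappa_\sigma$. $\square$

Put $s=1/(40\rho)$ and
$$E_j=\{t\hat v+w:\ 0<t\le2s,\ w\in\Gamma_{6j}\cup\dots\cup\Gamma_{6j+5},\ 0.9\le\|w\|\le1.1\}.$$
The *$j$th circuit* consists of the cells of $\Pi_j$ together with $M_{6j-1},\dots,M_{6j+8}$.

**Lemma 4.5.** *For each $j$ there is a constant $c_j$ with the following property. Let $x,y\in E_j$ and $g:=\|x\|-\|y\|>0$. If the dampings of the $j$th circuit are below a positive threshold depending on $x$ and $y$, then $x$ can be carried to $y$ by at most $c_j/g$ moves in this circuit, and all three colors occur among them.*

*Proof.* Let $q$ be the number of cells of $\Pi_j$ plus $20$, and let $m=\lceil25q/g\rceil$. Since $g<1$ and $\|x\|<1.2$, we have $m\ge25q$ and
$$(1-20/m)^q\|x\|\ge\|x\|-24q/m>\|y\|.\tag{4.6}$$

First work with zero dampings. The operator $(I+\tan\phi\,S)^{-1}$ fixes $\{a,b\}^\perp$. In the plane of $a$ and $b$ it rotates through $\phi$, from $a$ towards $b$, and multiplies by $\cos\phi$. A *sweep* through $\Theta\in[0,2\pi]$ consists of $m$ such steps with $\phi=\Theta/m$, or of none if $\Theta=0$. It multiplies the norm by at least $\cos^m(\Theta/m)\ge1-20/m$. We shall use fewer than $q$ sweeps, so by (4.6) all norms stay between $\|y\|$ and $\|x\|$.

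*Crossing an edge $[z,z']$.* Start from $tz+\beta a$, a point of norm at least $0.9$, with $0<t\le2s$ and $\beta>0$. Since $\|tz\|\le1/20$, its planar component has polar angle in $(-\pi/4,\pi/4)$. A sweep ending at polar angle $\pi/4$ makes the $b$-coordinate larger than $1/2$. By continuity, a shorter sweep makes it exactly $t\langle z',b\rangle$.

During this sweep the $a$-coordinate is positive. Each step increases the $b$-coordinate by $\tan\phi$ times the new $a$-coordinate. So the $V$-component runs along $t[z,z']$, all points lie in the cone of the cell, and we arrive at $tz'+\beta'a$ with $\beta'>0$.

*The chain from $x$.* Sweep through consecutive main cells until the $W$-component is on the ray of $w_{6j+8}$. In $M_{6j+8}$, sweep on to the ray of $-w_{6j+9}$. Then follow $\Pi_j$ from its second edge, crossing edges as above and sweeping through $\pi/2$ in each vertex cell. Stop before the last vertex cell, whose pair is $(w,-w_{6j})$ for an auxiliary vector $w$. We have reached a point $\alpha w$ with $\alpha>0$.

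*The chain to $y$.* Work backwards from $y$ with inverse sweeps. The main cells bring the $W$-component to the ray of $w_{6j}$, and $M_{6j-1}$ brings it to the ray of $-w_{6j}$. An inverse sweep in the first edge cell then removes the $V$-component. This gives a chain from a point $-\alpha'w_{6j}$, $\alpha'>0$, to $y$.

In both chains all $V$-components have norm at most $1/20$. By (4.6),
$$\alpha'<\alpha\cos^m(\pi/2m).\tag{4.7}$$

*Damping.* For $\mu=\tan\phi/(1-\delta\tan\phi)$ we have
$$(I+\mu(S+\delta I))^{-1}=(1-\delta\tan\phi)(I+\tan\phi\,S)^{-1}.$$
So for small dampings both chains persist, still starting at $x$ and ending at $y$ respectively. Their other points are multiplied by scalars close to $1$, and thus stay in their cones. Keep the names $\alpha,\alpha'$ for the perturbed values.

*Joining the chains.* In the last vertex cell, with damping $\delta$, take $m$ steps with positive angles $\phi_k$ of sum $\pi/2$. They carry $\alpha w$ to
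$$-\alpha\prod_{k=1}^m(\cos\phi_k-\delta\sin\phi_k)\,w_{6j}.$$
For equal angles and small dampings, this point has norm greater than $\alpha'$, by (4.7). If $\phi_1$ increases to $\operatorname{arccot}\delta$ while the other angles remain equal, its norm tends to zero. Some choice therefore gives exactly $-\alpha'w_{6j}$.

Norms do not increase along the resulting chain from $x$ to $y$, and the $V$-components have norm at most $1/4$. So all its points lie in $\Omega$. The chain crosses every edge of $\Pi_j$ and has at most $qm\le26q^2/g$ moves. $\square$

### 4.4. Necessity

Assume that (ii) of Theorem 3.2 fails. Then $N\ge3$, and $\sum_{n\in J_M}L_n^{-2}<\infty$ for each set $J_M=\{n:L_n\varepsilon_n\le M\}$, $M=1,2,\dots$. We construct the iterates first and the mappings last.

*Step 1: step lengths.* Given $c>0$, choose $n_M$ with $\sum_{n\in J_M,\,n\ge n_M}M^2L_n^{-2}\le c^24^{-M}$. Put
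$$\beta_n=\frac c{n+1}+\sum_{M:\ n\in J_M,\ n\ge n_M}\frac M{L_n}.$$
Then
$$\sum\beta_n^2\le9c^2,\qquad\sum\beta_n=\infty,\qquad L_n(\beta_n+\varepsilon_n)\to\infty,$$
the last because $L_n(\beta_n+\varepsilon_n)\ge M$ for $n\ge n_M$. In particular $L_n\to\infty$. We take $c$ small in terms of $s$.

*Step 2: a slow walk.* We choose unit vectors $\omega_1=w_6,\omega_2,\dots$ that cross $\Gamma_6,\Gamma_7,\dots$ in turn. On reaching $w_i$, the walk moves back and forth in the first half of the unit arc of $\Gamma_i$, through the angle $\beta_n$ at time $n$, for as long as we wish. It then advances by the angles $\beta_n$ until the remaining angle is at most $\beta_n+\beta_{n+1}$, and jumps to $w_{i+1}$.

Thus $\omega_n$ and $\omega_{n+1}$ lie in a common quadrant $\Gamma_{i_n}$, the angle between them lies in $[\beta_n,\beta_n+\beta_{n+1}]$, and $i_n\to\infty$. Put $j_0=1$ and $j_n=\lfloor i_n/6\rfloor$. By waiting long enough we ensure that
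$$c_{j_n}=o\big(L_n(\beta_n+\varepsilon_n)\big).\tag{4.8}$$

*Step 3: the iterates.* Let $\Lambda=8/s$ and $x_0=\Lambda\hat v$. For $n\ge1$ put
$$x_n=s_n\hat v+\omega_n,\qquad s_1=s,\qquad s_{n+1}=s_n-\frac{\|\omega_{n+1}-\omega_n\|^2}{2(\Lambda-s_n)}.$$
Write $r_n=\|x_{n+1}-x_n\|$ and $\nu_n=(x_n-x_0)/\|x_n-x_0\|$. For small $c$ we have $s/2\le s_n\le s$ and $\beta_n/2\le r_n\le s/8$. Moreover,
$$\langle x_{n+1}-x_n,\nu_n\rangle=0,\qquad\|x_{n+1}\|\le\|x_n\|,\qquad\langle x_n,\nu_n\rangle=\frac{1+s_n^2-\Lambda s_n}{\|x_n-x_0\|}\le-\frac s8.\tag{4.9}$$

*Step 4: the half-spaces.* If $n\ge1$ and $\varepsilon_n<2r_n$, put $e_n=0$ and $y_n=x_{n+1}+r_n\nu_n$. Then $x_{n+1}$ is equidistant from $x_n$ and $y_n$, so
$$C_n=\{z:\langle y_n-x_n,z-x_{n+1}\rangle\ge0\},\qquad Q_n=\{z:\langle\nu_n,z-x_{n+1}\rangle\ge0\}.$$
The vector
$$x_{n+1}-x_0=(y_n-x_n)+(\|x_n-x_0\|-r_n)\nu_n$$
is a nonnegative combination of the two inner normals. Hence $x_{n+1}=P_{C_n\cap Q_n}x_0$. By (4.9),
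$$\|y_n^0\|^2-\|y_n\|^2\ge sr_n/4-r_n^2\ge sr_n/8\ge s(\beta_n+\varepsilon_n)/32.$$

For the remaining $n$, let $\tau_0=s/8$ and $\tau_n=\min\{\varepsilon_n/2,s/8\}$ for $n\ge1$. Define $e_n$ and $y_n$ by
$$x_n+e_n=x_{n+1}-\tau_n\nu_{n+1},\qquad y_n=x_{n+1}+\tau_n\nu_{n+1}.$$
Then $P_{C_n}x_0=x_{n+1}\in Q_n$, so again $x_{n+1}=P_{C_n\cap Q_n}x_0$. For $n\ge1$ we have $\|e_n\|\le r_n+\tau_n\le\varepsilon_n$. By (4.9), $\|y_n^0\|^2-\|y_n\|^2\ge s\tau_n/2$, and $\tau_n\ge(\beta_n+\varepsilon_n)/4$ for large $n$.

In both cases $y_n^0,y_n\in E_{j_n}$. The number $g_n=\|y_n^0\|-\|y_n\|$ is positive for all $n$, and $g_n\ge s(\beta_n+\varepsilon_n)/100$ for large $n$.

*Step 5: the mappings.* Since $j_n\to\infty$, each cell belongs to the $j_n$th circuit for only finitely many $n$. We can therefore choose the dampings so that Lemma 4.5 applies to every pair $(y_n^0,y_n)$. Each cell then carries finitely many moves.

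Lemma 4.4 provides $A_1,A_2,A_3$, with common zero $0$, for which the $n$th chain is a product of resolvents with parameters at least $1$. Put $A_4=\dots=A_N=0$ and append their resolvents, which equal the identity. All the products are complete, and by (4.8),
$$\ell_n\le c_{j_n}/g_n+N-3=o(L_n).$$

Thus $\{x_n\}$ is generated by (3.1) from data admitted in (i). It converges weakly to $(\lim s_n)\hat v$. It does not converge strongly, since $\|\omega_n\|=1$. By Lemma 3.1 the weak limit is not in $Z$. This completes the proof of Theorem 3.2. $\square$

**Remark 4.1.** The example uses two freedoms present in the hypotheses of [17]: the parameters need not be bounded above, and the first error $e_0$ need not vanish. If all $\varepsilon_n$ are zero, then $e_0$ is its only nonzero error. We do not claim that (3.5) remains necessary for narrower classes, such as bounded parameters or metric projections.

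## 5. Equilibrium and Convex Feasibility Problems

Let $K_1,\dots,K_N$ be nonempty closed convex sets, and let $g_i:K_i\times K_i\to\mathbb R$ satisfy conditions (C1)–(C4) of [17]. That is, $g_i$ vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. Put
$$EP(g_i)=\{x\in K_i:g_i(x,y)\ge0\text{ for all }y\in K_i\}.$$

If $f$ is supercoercive and satisfies (F), then [17, Proposition 4.2] gives maximal monotone mappings $A_{g_i}$ with zero sets $EP(g_i)$ and with $\operatorname{Res}^f_{\lambda A_{g_i}}=\operatorname{Res}^f_{\lambda g_i}$. The normal cone mapping of $K_i$ is also maximal monotone; its zero set is $K_i$ and its resolvent is $\operatorname{proj}^f_{K_i}$. Theorem 3.1 therefore has the following consequence.

**Corollary 5.1.** *Assume* (F), *$e_n\to0$, and one of the conditions* (a)–(c) *of Theorem 3.1.*

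(i) *Suppose that $f$ is supercoercive, $E=\bigcap_iEP(g_i)\ne\emptyset$, and the factors are $\operatorname{Res}^f_{\lambda_{n,k}g_{i(n,k)}}$ with $\inf\lambda_{n,k}>0$. Then $x_n\to\operatorname{proj}^f_E(x_0)$.*

(ii) *Suppose that $K=\bigcap_iK_i\ne\emptyset$ and the factors are $\operatorname{proj}^f_{K_{i(n,k)}}$. Then $x_n\to\operatorname{proj}^f_K(x_0)$.*

## 6. Particular Cases

### 6.1. The Spaces $L^p$

Let $X=L^p$ with $1<p<\infty$, and let $f=\frac1p\|\cdot\|^p$. Put $r=\max\{p,2\}$ and $q=\max\{p/(p-1),2\}$. The inequalities of [22], applied to $f$ and $f^*$, give on each ball a constant $c>0$ with
$$D_f(y,x)\ge c\|y-x\|^r,\qquad D_f(y,x)\ge c\|\nabla f(y)-\nabla f(x)\|^q.$$
So $a_n$ is at least a constant multiple of $\ell_n^{-\kappa}$, where $\kappa=(r-1)(q-1)$. For complete products, (3.4) therefore holds whenever
$$\ell_n^\kappa\|e_n\|\to0\qquad\text{and}\qquad\sum_n\ell_n^{-\kappa r}=\infty.$$
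We do not know whether these exponents are optimal for $p\ne2$.

### 6.2. Hilbert Spaces

In Theorem 3.2 take $N\ge3$, $L_n=\lceil N(n+1)^\alpha\rceil$ and $\varepsilon_n=(n+1)^{-\gamma}$, where $\alpha\ge0$ and $\gamma>0$. The hybrid algorithm converges for all the data admitted there if and only if
$$\alpha\le\min\{1/2,\gamma\}.$$
Sabach's products correspond to $\alpha=0$. Algorithms (3.2) and (3.3) converge for all of these $\alpha$ and $\gamma$.

## References

[1] Amemiya, I. and Ando, T.: Convergence of random products of contractions in Hilbert space, *Acta Sci. Math. (Szeged)* **26** (1965), 239–244.

[2] Bauschke, H. H.: A norm convergence result on random products of relaxed projections in Hilbert space, *Trans. Amer. Math. Soc.* **347** (1995), 1365–1373.

[3] Bauschke, H. H., Borwein, J. M. and Combettes, P. L.: Bregman monotone optimization algorithms, *SIAM J. Control Optim.* **42** (2003), 596–636.

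[4] Bauschke, H. H., Chen, J. and Wang, X.: A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings, arXiv:1309.6402.

[5] Bauschke, H. H. and Combettes, P. L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* **26** (2001), 248–264.

[6] Bauschke, H. H. and Combettes, P. L.: Construction of best Bregman approximations in reflexive Banach spaces, *Proc. Amer. Math. Soc.* **131** (2003), 3757–3766.

[7] Cegielski, A., Reich, S. and Zalas, R.: Regular sequences of quasi-nonexpansive operators and their applications, arXiv:1710.00534.

[8] Censor, Y. and Zaslavski, A. J.: Convergence and perturbation resilience of dynamic string-averaging projection methods, arXiv:1206.0129.

[9] Combettes, P. L.: Strong convergence of block-iterative outer approximation methods for convex optimization, *SIAM J. Control Optim.* **38** (2000), 538–565.

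[10] Dye, J. M. and Reich, S.: Unrestricted iterations of nonexpansive mappings in Hilbert space, *Nonlinear Anal.* **18** (1992), 199–207.

[11] Genel, A. and Lindenstrauss, J.: An example concerning fixed points, *Israel J. Math.* **22** (1975), 81–86.

[12] Haugazeau, Y.: *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[13] Hundal, H. S.: An alternating projection that does not converge in norm, *Nonlinear Anal.* **57** (2004), 35–61.

[14] Paszkiewicz, A.: The Amemiya–Ando conjecture falls, arXiv:1203.3354.

[15] Reich, S. and Sabach, S.: Two strong convergence theorems for a proximal method in reflexive Banach spaces, *Numer. Funct. Anal. Optim.* **31** (2010), 22–44.

[16] Rockafellar, R. T.: Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* **14** (1976), 877–898.

[17] Sabach, S.: Products of finitely many resolvents of maximal monotone mappings in reflexive Banach spaces, *SIAM J. Optim.* **21** (2011), 1289–1308.

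[18] Solodov, M. V. and Svaiter, B. F.: Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.* **87** (2000), 189–202.

[19] Takahashi, W., Takeuchi, Y. and Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* **341** (2008), 276–286.

[20] Tseng, P.: On the convergence of the products of firmly nonexpansive mappings, *SIAM J. Optim.* **2** (1992), 425–434.

[21] Uba, M. O.: Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints, arXiv:2608.04427.

[22] Xu, Z.-B. and Roach, G. F.: Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.* **157** (1991), 189–210.
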